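\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hO}{\hat{\Omega}}
\newcommand{\pre}[1]{\Omega{\upharpoonright}#1}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\noi}{\noindent}

\title{\textbf{The eigenvalues of Tadaki's operator $\hO$\\
and the number of bits of Chaitin's $\Omega$\\ needed to compute them}}
\author{Claude}
\date{Autonomous unpublished manuscript}

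\begin{document}

\maketitle

\begin{quotation}
\noi\textbf{Abstract.}
Tadaki extended Chaitin's halting probability $\Omega$ to an operator $\hO_M$,
the sum of the elements of a universal semi-POVM $M$ on a Hilbert space of
infinite dimension. He proved that its expectation in every computable state
is an $\Omega$ number. This paper asks how much of that theorem survives for
the eigenvalues of $\hO_M$, as $M$ ranges over all universal semi-POVMs.

We show that a real in $(0,1)$ is an isolated point of the spectrum of some
$\hO_M$ if and only if it can be computed to within $2^{-n}$ from the first
$O(n)$ bits of $\Omega$. Every such real is also the minimum, over all states,
of the expectation of some $\hO_M$. Thus this minimum can be $1/2$, or a random
real which does not solve the halting problem.

Without isolation, exponentially many bits can be needed. Let $u$ be computable
and strictly increasing. Every real in $(0,1)$ computable to within $2^{-n}$
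from the first $u(n)$ bits of $\Omega$ is an eigenvalue of some $\hO_M$ if and
only if $\sum_n u(n)2^{-n}<\infty$. Every eigenvalue in $(0,1)$ of every
$\hO_M$ can be so computed if and only if $\inf_n u(n)2^{-n}>0$. For eigenvalues
at the bottom of the spectrum, both statements hold with $u(n)^2$ in place of
$u(n)$ in the two criteria.
\end{quotation}

\begin{quotation}
\noi\textbf{Key words:}
algorithmic information theory, Chaitin's $\Omega$, universal semi-POVM,
eigenvalue, oracle use, Jacobi matrix
\end{quotation}

\begin{quotation}
\noi\textbf{MSC (2020)}\; 03D32, 03D78, 68Q30, 81P15, 47B36
\end{quotation}

\section{Introduction}

Chaitin's $\Omega$ is the probability that a universal self-delimiting Turing
machine halts \cite{C75}. It can be approximated from below by an algorithm, it
is random, and it solves the halting problem. Tadaki \cite{T06} carried this
number over to quantum systems of infinite dimension. He constructed a
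\textit{universal semi-POVM} $M$, which plays among quantum measurements the
role of the universal probability, and he defined
\[
  \hO_M=\sum_s M(s).
\]
For a unit vector $x$, the number $\ip{\hO_Mx}{x}$ is the probability that the
measurement $M$, performed in the state $x$, returns a binary string. We call
it the \textit{halting probability in the state $x$}. The main justification
for the definition is \cite[Theorem 4.4]{T06}: if $x$ is computable, then
$\ip{\hO_Mx}{x}$ is an $\Omega$ number, that is, the halting probability of
some optimal computer.

That theorem concerns mean values. Since $\hO_M$ is Hermitian, it is itself an
observable, and the values which it takes with positive probability are its
eigenvalues. Each eigenvalue is obtained with probability arbitrarily close to
one in a suitable computable state. One may therefore hope to strengthen the
theorem from the mean to the individual values. In this paper we show that no
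such strengthening holds, and we measure how far from an $\Omega$ number an
eigenvalue can be.

\subsection{The values of the observable $\hO_M$}

Fix an $\Omega$ number $\Omega$, and write $\pre{m}$ for its first $m$ bits. We
measure the complexity of a real by the number of these bits needed to
approximate it.

\begin{definition}
A use bound is a computable strictly increasing function $u\colon\N^+\to\N^+$.
We denote by $\cR(u)$ the set of $\lambda\in(0,1)$ for which some algorithm,
given $\pre{u(n)}$, outputs a rational within $2^{-n}$ of $\lambda$, for every
$n\in\N^+$.
\end{definition}

An eigenvalue of a Hermitian operator is called a \textit{ground eigenvalue} if
it is the minimum of the spectrum. A ground eigenvalue is called
\textit{gapped} if it is simple and isolated in the spectrum. A ground
eigenvalue of $\hO_M$ is thus a halting probability which is attained in some
state and is least among all states.

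\begin{theorem}\label{thm-isolated}
For $\lambda\in(0,1)$, the following conditions are equivalent.
\begin{enumerate}
\item $\lambda$ is an isolated point of the spectrum of $\hO_M$ for some
universal semi-POVM $M$.
\item $\lambda\in\cR(u)$ for some use bound of the form $u(n)=kn$.
\item $\lambda$ is a gapped ground eigenvalue of $\hO_M$ for some universal
semi-POVM $M$.
\end{enumerate}
\end{theorem}

For example, the least halting probability can be any rational in $(0,1)$, or
the real formed by the even-numbered bits of $\Omega$. When isolation is
dropped, the linear bound gives way to an exponential one.

\begin{definition}
$\cE_1$ is the set of $\lambda\in(0,1)$ which are eigenvalues of $\hO_M$ for
some universal semi-POVM $M$. $\cE_2$ is the set of $\lambda\in(0,1)$ which are
ground eigenvalues of $\hO_M$ for some universal semi-POVM $M$.
\end{definition}

\begin{theorem}\label{thm-main}
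Let $p\in\{1,2\}$, and let $u$ be a use bound. Then the following hold.
\begin{enumerate}
\item $\cR(u)\subset\cE_p$ if and only if $\sum_n u(n)^p\,2^{-n}<\infty$.
\item $\cE_p\subset\cR(u)$ if and only if $\inf_n u(n)^p\,2^{-n}>0$.
\end{enumerate}
\end{theorem}

Thus $2^n$ bits of $\Omega$ suffice to compute any member of $\cE_1$ to within
$2^{-n}$, and no use bound which is $o(2^n)$ suffices for all of them. All reals
in $(0,1)$ computable with about $2^n/n^2$ bits are eigenvalues, whereas some
real computable with about $2^n/n$ bits is not. For ground eigenvalues the
critical scale is $2^{n/2}$. In both theorems the semi-POVM constructed depends
on $\lambda$.

These phenomena need infinite dimension. The eigenvalues of the limit of an
increasing computable sequence of matrices of a fixed size are all approximable
from below, by the min-max principle.

\subsection{Related works}

The operator $\hO_M$ and the theorem on its expectations are due to Tadaki
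\cite{T06}. G\'acs \cite{G01} had earlier extended the universal probability to
density matrices, and Takisaka \cite{Tak14} studied that extension in infinite
dimension. These works do not determine which reals occur as eigenvalues of
$\hO_M$, and we know of no other published work which does.

The closest result in computable analysis is the theorem of Pour-El and
Richards \cite{PR89} that every eigenvalue of an effectively determined
self-adjoint operator is a computable real. See \cite{EM26} for recent work on
compact normal operators. Relativized to the halting problem, that theorem
shows that the eigenvalues of $\hO_M$ are computable from $\Omega$, but it gives
no bound on the use. Theorem \ref{thm-main} supplies the optimal bound, and
shows that some reals computable from $\Omega$ are excluded.

Series criteria for computations from $\Omega$ were found by Tadaki \cite{T09}
for halting problems, and by Barmpalias, Fang and Lewis-Pye \cite{BFL16} for
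recursively enumerable sets and reals. For instance, if $u$ is computable and
$u(n)-n$ is nondecreasing, then $u(n)$ bits of $\Omega$ suffice for the first
$n$ bits of every left-computable real exactly when $\sum_n2^{n-u(n)}<\infty$
\cite{BFL16}. Theorem \ref{thm-main} is modeled on the form of these results.
Condition (ii) of Theorem \ref{thm-isolated} is a two-sided relative of the
quasi Solovay reducibility of Kumabe, Miyabe, Mizusawa and Suzuki
\cite{KMMS19}.

Our analytic tools are classical. We locate an atom of a measure from its
moments with a kernel of Jackson type, and we use the Christoffel--Darboux
identity \cite{Sz75}. The idea of producing an eigenvalue by choosing
coefficients so that a solution decays goes back to von Neumann and Wigner
\cite{vNW29}. The enlargements of the space in Section \ref{sec-povm} are in the
spirit of the dilations of Halmos \cite{H50}.

\subsection{Organization of the paper}

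Section \ref{sec-prelim} collects the definitions and the known results which
we use. In Section \ref{sec-upper} we compute eigenvalues from $\Omega$, through
the moments of a spectral measure. The converse takes two steps. In Section
\ref{sec-jacobi} we build a Jacobi matrix which has a prescribed eigenvalue and
whose $j$-th row depends on only $O(j)$ bits of $\Omega$. In Section
\ref{sec-povm} we transfer its eigenvalue to an operator $\hO_M$. The two
theorems are proved in Section \ref{sec-proofs}, and Section
\ref{sec-discussion} states what remains open.

\section{Preliminaries}\label{sec-prelim}

\subsection{Notation}

We write $\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$, and we identify
binary strings with positive integers. For $m\in\N^+$, the $m$-th bit of
$\Omega$ is $\Omega(m)$. The length of an interval $\Delta$ is $\abs{\Delta}$.
The letter $C$ denotes positive constants, which may change from line to line
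but do not depend on the running indices.

As in \cite{T06}, $X$ is a complex Hilbert space of infinite dimension with an
effectively separable computability structure. We fix a computable orthonormal
basis and so identify $X$ with $\ell^2$, whose basis vectors are written $e_j$.
The inner product is linear in the first variable, and $zz^*$ is the operator
$x\mapsto\ip{x}{z}z$. A \textit{finite matrix} is an operator with finitely many
nonzero entries. It is \textit{rational} if its entries lie in $\Q+i\Q$. A
sequence of finite matrices, or of finitely supported vectors, is
\textit{computable} if the entries and a bound on the support are uniformly
computable.

We use the following test twice. Let $\lambda$ be a ground eigenvalue of $T$.
If $\ip{(T-\lambda I)x}{x}\ge g\|x\|^2$ on a closed subspace of codimension one,
where $g>0$, then $\lambda$ is gapped. Indeed, the spectral subspace of $T$ for
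$[\lambda,\lambda+g)$ then has dimension at most one.

\subsection{Algorithmic information theory}

We refer to \cite{DH10} for background. The number $\Omega$ is Martin-L\"of
random, and it is \textit{left-computable}, that is, the limit of a computable
increasing sequence of rationals. We need two further properties. The first is
Solovay's theorem that $\Omega$ dominates every left-computable real (see
\cite{CHKW01} or \cite[Chapter 9]{DH10}).

\begin{theorem}[Solovay]\label{solovay}
Let $\{\alpha_t\}$ be a computable nondecreasing sequence of reals with a finite
limit $\alpha$. There are a constant $C$ and an algorithm which, given
$\pre{m}$, finds a $t$ with $\alpha-\alpha_t\le C2^{-m}$.
\end{theorem}

The second is a standard consequence of randomness.

\begin{lemma}\label{guess}
Let $m_1<m_2<\dotsb$ be a computable sequence of positive integers, and let
$\{w_i\}$ be a computable sequence of nonnegative rationals with
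$\sum_iw_i=\infty$. Suppose that an algorithm outputs a guess for $\Omega(m_i)$
from $\pre{(m_i-1)}$, for every $i$. Then the sum of $w_i$ over the wrong
guesses is infinite.
\end{lemma}

\begin{proof}
Replacing $w_i$ by $\min\{w_i,1/2\}$, we may assume that $w_i\le1/2$. At
position $m_i$, stake the fraction $w_i$ of the current capital on the guess.
Where the algorithm diverges, set the later capital to zero. This defines a
left-computable supermartingale, which is bounded along $\Omega$ by Schnorr's
characterization of randomness \cite[Chapter 6]{DH10}. The capital is multiplied
by $1+w_i$ at each right guess and by $1-w_i$ at each wrong one. If the wrong
guesses had finite total weight, it would tend to infinity.
\end{proof}

\subsection{Universal semi-POVMs}

A \textit{semi-POVM} is a sequence $\{R(s)\}_{s\in\N^+}$ of positive operators
with $\sum_sR(s)\leqslant I$. Sums of operators are taken in the strong sense.
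It is \textit{lower-computable} if there is a recursive double sequence $f(n,s)$
of positive rational finite matrices such that $f(n,s)-2^{-n}I$ is nondecreasing
in $n$ and converges strongly to $R(s)$. A lower-computable semi-POVM $M$ is
\textit{universal} if for every lower-computable semi-POVM $R$ there is a $c>0$
with $cR(s)\leqslant M(s)$ for all $s$. The following facts are proved in
\cite{T06}. The first combines Theorem 3.21 and Lemma 3.22 there, and the second
is a special case of Theorem 3.18.

\begin{theorem}[Tadaki]\label{tadaki}\
\begin{enumerate}
\item There is a universal semi-POVM $M_0$ for which the matrices $f(n,s)$ can
be chosen nondecreasing in $n$.
\item A computable sequence of positive finite matrices whose sum is at most $I$
is a lower-computable semi-POVM.
\end{enumerate}
\end{theorem}

We call a bounded operator \textit{enumerable} if it is the sum of a computable
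sequence of positive finite matrices. Enumerable operators are closed under
addition, under multiplication by nonnegative rationals, and under the direct
sum of countably many copies of one operator.

\section{Computing eigenvalues from $\Omega$}\label{sec-upper}

Let $M$ be a universal semi-POVM, and put $A=\hO_M$. Let $x$ be a finitely
supported unit vector with coordinates in $\Q+i\Q$, and let $\mu$ be the
spectral measure of $A$ at $x$. This is a probability measure on $[0,1]$.
Tadaki's theorem describes its first moment. We begin by showing that $O(n)$
bits of $\Omega$ determine its first $n$ moments with exponentially small error.

\begin{lemma}\label{moments}
For every constant $C_0$ there are $k\in\N^+$ and an algorithm with the
following property. Given $\pre{kn}$ and a rational polynomial $P$ of degree at
most $C_0n$, the absolute values of whose coefficients sum to at most
$2^{C_0n}$, it computes a rational within $16^{-n}$ of $\int P\,d\mu$.
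\end{lemma}

\begin{proof}
Let $f$ witness that $M$ is lower-computable, and put
\[
  A_t=\sum_{s=1}^tf(t+s,s)-2^{-t}I\qquad(t\in\N^+).
\]
Since $f(n+1,s)-f(n,s)\geqslant-2^{-n-1}I$ and
$f(n,s)\leqslant M(s)+2^{-n}I$, we have
$-I\leqslant A_t\leqslant A_{t+1}\leqslant A$. Since $f$ is positive, the strong
limit of $A_t$ dominates $\sum_{s\le l}M(s)$ for every $l$. Hence the limit is
$A$.

Consider the holomorphic functions
\[
  F(\zeta)=\ip{(I-\zeta A)^{-1}x}{x},\qquad
  F_t(\zeta)=\ip{(I-\zeta A_t)^{-1}x}{x}.
\]
They are bounded by $2$ for $\abs{\zeta}\le1/2$. Inversion reverses the order of
positive invertible operators, so $F_t$ increases to $F$ on $[0,1/4]$. The
numbers $\int_0^{1/4}F_t(\zeta)\,d\zeta$ form a computable nondecreasing
sequence. By Theorem \ref{solovay}, from $\pre{m}$ we can find a $t$ with
\[
  \int_0^{1/4}(F-F_t)\,d\zeta\le C2^{-m}.
\]
The integrand is nonnegative, and it and its derivative are bounded by absolute
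constants. It is therefore at most $C2^{-m/2}$ throughout $[0,1/4]$.

Now apply the two-constants theorem \cite[Section 4.3]{R95} in the disc
$\abs{\zeta}<1/2$ slit along $[0,1/4]$. The harmonic measure of the slit has a
positive minimum on the circle $\abs{\zeta}=1/3$. Hence
$\abs{F-F_t}\le C2^{-\theta m}$ on that circle, for an absolute constant
$\theta>0$. By Cauchy's estimate for Taylor coefficients,
\[
  \abs{\ip{A^jx}{x}-\ip{A_t^jx}{x}}\le C\,3^j\,2^{-\theta m}\qquad(j\in\N).
\]
The rational number $\ip{P(A_t)x}{x}$ is thus within
$C\,6^{C_0n}2^{-\theta m}$ of $\int P\,d\mu$. Take $m=kn$ with $k$ large.
\end{proof}

Polynomials of degree $n$ resolve distances of order $n^{-1}$ in the interior of
the spectrum, and of order $n^{-2}$ at its edge. This is the source of the
exponent $p$.

\begin{proposition}\label{necessary}
Let $p\in\{1,2\}$ and $\lambda\in\cE_p$. There are a partial recursive function
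$\psi$ with rational values and a nonincreasing sequence
$\{\varepsilon_m\}_{m\in\N}$ of positive reals such that
\[
  \abs{\lambda-\psi(\pre{m})}\le\varepsilon_m\quad(m\in\N),
  \qquad\sum_m(m+1)^{p-1}\varepsilon_m<\infty.
\]
\end{proposition}

\begin{proof}
Let $M$ witness that $\lambda\in\cE_p$. Choose $x$ so close to a unit
eigenvector that $\mu(\{\lambda\})\ge3/4$. If $p=2$, then $\mu$ is supported in
$[\lambda,1]$.

For $n\in\N^+$, put $N=2n+1$, let $T_N$ be the Chebyshev polynomial, and define
\[
  k_n(s)=\left(\frac{T_N(\sqrt s)}{N\sqrt s}\right)^6.
\]
Since $T_N$ is odd, $k_n$ is a rational polynomial. We have
$k_n(\sin^2\vartheta)=(\sin N\vartheta/(N\sin\vartheta))^6$. Hence
$0\le k_n(s)\le\min\{1,(N^2s)^{-3}\}$ on $[0,1]$, and $k_n(s)\ge0.95$ for
$0\le s\le(8N)^{-2}$.

Let $a$ range over the multiples of $(8N)^{-p}$ in $[0,1]$, and put
\[
  K_a(y)=k_n\bigl((y-a)^{2/p}\bigr).
\]
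The coefficients of $T_N$ have absolute sum at most $3^N$. So Lemma
\ref{moments} applies to $K_a(y)$ and $yK_a(y)$ with one constant $C_0$. If
$a\le\lambda$, then on the support of $\mu$ we have
\begin{equation}\label{kernel}
  0\le K_a(y)\le\min\bigl\{1,(N^p\abs{y-a})^{-3}\bigr\}.
\end{equation}

Given $\pre{kn}$, choose the least $a$ for which the computed value of
$\int K_a\,d\mu$ exceeds $0.6$. The largest grid point not exceeding $\lambda$
passes this test, because its integral is at least $0.95\cdot0.75$. Hence the
chosen $a$ satisfies $a\le\lambda$ and $\int K_a\,d\mu\ge1/2$. The mass outside
$\lambda$ is at most $1/4$, so $K_a(\lambda)\ge1/4$. By \eqref{kernel} we get
$N^p\abs{\lambda-a}\le2$, and therefore
\[
  K_a(y)\le C(1+n^p\abs{y-\lambda})^{-3}
\]
on the support of $\mu$.

Output the quotient of the computed values of $\int yK_a\,d\mu$ and
$\int K_a\,d\mu$. Its distance from $\lambda$ is at most
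\[
  \varepsilon'_n=C\int\frac{\abs{y-\lambda}}{(1+n^p\abs{y-\lambda})^3}\,d\mu(y)
  +C\,16^{-n}.
\]
This sequence is nonincreasing. For $0<h\le1$, splitting the sum at
$n=h^{-1/p}$ gives
\[
  \sum_{n\ge1}\frac{n^{p-1}h}{(1+n^ph)^3}\le C,
\]
with $C$ independent of $h$. Thus $\sum_nn^{p-1}\varepsilon'_n<\infty$.

Finally, given $\pre{m}$ with $m\ge k$, run this procedure with
$n=\lfloor m/k\rfloor$ and put $\varepsilon_m=\varepsilon'_n$. For $m<k$, output
$0$ and put $\varepsilon_m=\max\{1,\varepsilon'_1\}$.
\end{proof}

\begin{proposition}\label{necessary-isolated}
If $\lambda\in(0,1)$ is an isolated point of the spectrum of $\hO_M$ for a
universal semi-POVM $M$, then $\lambda\in\cR(u)$ for some use bound $u(n)=kn$.
\end{proposition}

\begin{proof}
An isolated point of the spectrum is an eigenvalue, so we may again assume that
$\mu(\{\lambda\})\ge3/4$. Choose $g\in(0,1/4]$ so that no other point of the
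spectrum is within $3g$ of $\lambda$. Fix a rational $a\in[0,1]$ with
$\abs{a-\lambda}<g$, and put $K(y)=(1-(y-a)^2)^n$. Then
$K(\lambda)\ge(1-g^2)^n$, while $0\le K\le(1-4g^2)^n$ on the rest of the
spectrum. Hence
\[
  \abs{\frac{\int yK\,d\mu}{\int K\,d\mu}-\lambda}
  \le\frac43\left(\frac{1-4g^2}{1-g^2}\right)^n.
\]
The denominator is at least $\frac34(15/16)^n$. By Lemma \ref{moments}, the
quotient can be computed to within $C\,15^{-n}$ from $O(n)$ bits of $\Omega$.
The total error decreases exponentially in $n$. Replacing $n$ by a large
multiple of $n$ completes the proof.
\end{proof}

\section{Jacobi matrices with a prescribed eigenvalue}\label{sec-jacobi}

A \textit{Jacobi matrix} is a bounded real symmetric tridiagonal matrix $J$ on
$\ell^2(\N)$ with diagonal entries $b_j$ and nonzero entries
$a_j=J_{j,j+1}$.

\begin{definition}
Let $k\in\N^+$. A Jacobi matrix is $k$-readable if its entries are rational and,
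for some $k_0\in\N$, an algorithm computes $(b_j,a_j)$ from $\pre{(kj+k_0)}$ for
every $j\in\N$.
\end{definition}

The aim of this section is the following proposition. It is essential that $k$
does not depend on $\delta$.

\begin{proposition}\label{jacobi}
Let $\lambda\in\cR(u)$, and assume one of the following conditions.
\begin{enumerate}
\item $\sum_nu(n)2^{-n}<\infty$.
\item $\sum_nu(n)^22^{-n}<\infty$.
\item $u(n)=k_1n$ for some $k_1\in\N^+$.
\end{enumerate}
Then there is a $k$ such that, for every rational $\delta>0$, there is a
$k$-readable Jacobi matrix with $\abs{b_j-\lambda}\le\delta$ and
$\abs{a_j}\le\delta$ for all $j$, of which $\lambda$ is respectively an
eigenvalue, a ground eigenvalue, or a gapped ground eigenvalue.
\end{proposition}

We need two lemmas, which share the following data. We are given a real $\xi$
and closed intervals $\Delta_0\supset\Delta_1\supset\dotsb$ which contain $\xi$
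and have rational endpoints. The midpoint of $\Delta_n$ is $\xi_n$. We are also
given a computable sequence of positive rationals $\phi_n$ with
\begin{equation}\label{phi}
  \phi_n/4\le\phi_{n+1}\le\phi_n,\qquad\Phi:=\sum_n\phi_n^2\le1/32.
\end{equation}
We say that a Jacobi matrix is \textit{adapted} to these data if its entries are
rational, $\abs{a_j}\le4$, $\abs{b_j-\xi}\le33$, and $(b_j,a_j)$ is computed by
an algorithm from $\Delta_0,\dots,\Delta_{j+1}$.

In both proofs we define polynomials $v_j(y)$ by $v_{-1}=0$, $v_0=\phi_0$ and
\[
  a_jv_{j+1}+b_jv_j+a_{j-1}v_{j-1}=yv_j .
\]
They satisfy the Christoffel--Darboux identity
\begin{equation}\label{CD}
  a_j\bigl(v_{j+1}(y)v_j(y')-v_j(y)v_{j+1}(y')\bigr)
  =(y-y')\sum_{i\le j}v_i(y)v_i(y').
\end{equation}
We choose the entries one at a time, so as to keep the solution small for all
$y$ which have not yet been excluded as values of $\xi$.

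\begin{lemma}\label{bulk}
If $\abs{\Delta_n}\le\phi_n^2$ for all $n$, then $\xi$ is an eigenvalue of an
adapted Jacobi matrix.
\end{lemma}

\begin{proof}
Put $a_{2n}=1$, $a_{2n+1}=\phi_n/\phi_{n+1}$ and $b_{2n+1}=\xi_n$. Write
\[
  v_{2n}=(-1)^n\phi_nU_n,\qquad v_{2n+1}=(-1)^nV_n/\phi_n.
\]
The recurrence becomes $U_0=1$, $V_{-1}=0$ and
\begin{equation}\label{UV}
  V_n=V_{n-1}+(y-b_{2n})\phi_n^2U_n,\qquad
  U_{n+1}=U_n-(y-\xi_n)V_n/\phi_n^2.
\end{equation}
We choose $b_{2n}$ by induction so that
\begin{equation}\label{bulk-bounds}
  \abs{U_n(y)-1}\le\sum_{i<n}\phi_i^2,\qquad\abs{V_n(y)}\le\phi_n^2
  \qquad(y\in\Delta_n).
\end{equation}

Assume these bounds for all smaller indices. The first bound for $n$ is trivial
if $n=0$, and otherwise it follows from \eqref{UV} and
$\abs{\Delta_{n-1}}\le\phi_{n-1}^2$. In particular $U_n(\xi_n)\ge1/2$. Define
\[
  b_{2n}=\xi_n+\frac{V_{n-1}(\xi_n)}{\phi_n^2U_n(\xi_n)}.
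\]
Then $V_n(\xi_n)=0$, and $\abs{b_{2n}-\xi_n}\le32$ by \eqref{phi}. On $\Delta_n$
we have $\abs{v_{2i}}\le\frac32\phi_i$ for $i\le n$, and
$\abs{v_{2i+1}}\le\phi_i$ for $i<n$. Applying \eqref{CD} with $j=2n$ and
$y'=\xi_n$, we obtain
\[
  \abs{V_n(y)}\,U_n(\xi_n)\le\abs{\Delta_n}\cdot\tfrac{13}{4}\Phi
  \le\tfrac12\phi_n^2\qquad(y\in\Delta_n).
\]
This proves the second bound.

The matrix is adapted by construction. Since $\xi$ lies in every $\Delta_n$, the
bounds \eqref{bulk-bounds} show that $\{v_j(\xi)\}$ is a nonzero element of
$\ell^2$. It is an eigenvector for $\xi$.
\end{proof}

\begin{lemma}\label{ground}
If $\abs{\Delta_n}\sum_{i\le n}\phi_i^{-2}\le1$ for all $n$, then $\xi$ is a
ground eigenvalue of an adapted Jacobi matrix. If moreover
$\phi_{n+1}=\phi_n/4$ for all $n$, then it is gapped.
\end{lemma}

\begin{proof}
Put $a_j=-1$ for all $j$. We choose the $b_j$ so that
\begin{equation}\label{ground-bounds}
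  \tfrac12\phi_n\le v_n(y)\le\tfrac32\phi_n\qquad(y\in\Delta_n).
\end{equation}
This holds for $n=0$. Let $n\ge1$, assume it for all smaller indices, and define
\[
  b_{n-1}=\xi_n+\frac{\phi_n+v_{n-2}(\xi_n)}{v_{n-1}(\xi_n)}.
\]
Then $v_n(\xi_n)=\phi_n$ and $0\le b_{n-1}-\xi_n\le14$. For $y\in\Delta_n$ and
$j\le n$, put $\chi_j=v_j(y)/v_j(\xi_n)$. By \eqref{CD}, for $j<n$,
\[
  \abs{\chi_{j+1}-\chi_j}
  \le\frac{\abs{\Delta_n}\cdot\frac94\Phi}{v_j(\xi_n)v_{j+1}(\xi_n)}
  \le9\Phi\abs{\Delta_n}\phi_{j+1}^{-2}.
\]
Since $\chi_0=1$, summation gives $\abs{\chi_n-1}\le9/32$. This proves
\eqref{ground-bounds}.

The matrix $J$ is adapted, and $\{v_j(\xi)\}$ is an eigenvector for $\xi$ with
positive coordinates. The ratios $r_j=v_{j+1}(\xi)/v_j(\xi)$ lie in $[1/12,3]$.
The recurrence says that $b_0-\xi=r_0$ and $b_j-\xi=r_j+1/r_{j-1}$ for $j\ge1$.
Hence
\[
  J-\xi I=D^*D,\qquad\text{where}\quad(Dx)_j=r_j^{1/2}x_j-r_j^{-1/2}x_{j+1}.
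\]
So $\xi$ is a ground eigenvalue. If $\phi_{n+1}=\phi_n/4$ for all $n$, then
$r_j\le3/4$. For every $x$ with $x_0=0$ we then have
$\|Dx\|\ge(\sqrt{4/3}-\sqrt{3/4})\|x\|$, so $\xi$ is gapped.
\end{proof}

\begin{proof}[Proof of Proposition \ref{jacobi}]
Put $\delta'=\delta/33$ and $\xi=\lambda/\delta'$. In each case we shall obtain
an adapted matrix for $\xi$. Multiplying it by $\delta'$ gives the required
matrix for $\lambda$.

Consider first the cases (i) and (ii), and let $p=1$ and $p=2$ respectively. For
$m\ge u(1)$, let $\nu(m)$ be the largest $n$ with $u(n)\le m$. Then
\[
  \sum_mm^{p-1}2^{-\nu(m)}\le\sum_nu(n+1)^p2^{-n}<\infty.
\]
Fix an integer $m_0\ge u(1)$. By intersecting the intervals given by the
successive approximations to $\lambda$, we compute from $\pre{(n+m_0)}$ nested
intervals $\Delta_0,\dots,\Delta_n$ containing $\xi$, with
\[
  \abs{\Delta_n}\le\eta_n:=2^{1-\nu(n+m_0)}/\delta'.
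\]
The sequence $\eta_n$ is computable and nonincreasing. The sum
$S=\sum_n(n+1)^{p-1}\eta_n$ tends to $0$ as $m_0\to\infty$.

Put $h_n=\max_{i\ge n}(i+1)^{p-1}\eta_i$. By monotonicity,
$(i+1)^{p-1}\eta_i\le2S/(i+1)$. So the maximum is attained in a computable
range, and $\{h_n\}$ is a computable nonincreasing sequence of positive
rationals. For $p=1$ we have $h_n=\eta_n$. For $p=2$ we have
$h_n\le(n+1)\eta_n+\sum_{i>n}\eta_i$. In both cases $\sum_nh_n\le2S$.

Let $\rho_n$ be the least integer power of $2$ with $\rho_n^2\ge h_n$. Put
$\phi_0=\rho_0$ and $\phi_n=\max\{\rho_n,\phi_{n-1}/4\}$. Then
$\sum_n\phi_n^2\le\frac{16}{15}\sum_n\rho_n^2\le10S$, so \eqref{phi} holds if
$m_0$ is large. Moreover $\phi_n^2\ge(n+1)^{p-1}\abs{\Delta_n}$. Thus Lemma
\ref{bulk} applies if $p=1$. Since $\phi_n$ is nonincreasing, Lemma \ref{ground}
applies if $p=2$. The resulting matrix is $1$-readable.

In case (iii), take $\phi_n=4^{-n-2}$. For a large $n_0$, we can compute from
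$\pre{k_1(4n+n_0)}$ nested intervals $\Delta_0,\dots,\Delta_n$ containing $\xi$
with $\abs{\Delta_n}\le16^{-n-3}$. Both assertions of Lemma \ref{ground} apply,
and the matrix is $4k_1$-readable.
\end{proof}

\section{Construction of universal semi-POVMs}\label{sec-povm}

We now prove the following.

\begin{proposition}\label{sufficient}
Under the conditions (i), (ii) and (iii) of Proposition \ref{jacobi}, a real
$\lambda\in\cR(u)$ is respectively an eigenvalue, a ground eigenvalue, and a
gapped ground eigenvalue of $\hO_M$ for some universal semi-POVM $M$.
\end{proposition}

There are two obstacles. Our guesses for the entries of a readable matrix move
both up and down, whereas the approximations to $\hO_M$ may only increase. In
addition, $M$ must be universal. We treat these in two lemmas.

In the first lemma, a revision of the $d$-th row is carried out by moving the
rows from the $d$-th onward to new coordinates. This disturbs an earlier row $j$
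by an amount which is exponentially small in $d-j$. The disturbances are
summable even though the $d$-th row may be revised exponentially often.

\begin{lemma}\label{realize}
Let $J$ be a $k$-readable Jacobi matrix, and put $\rho=2^{-k-1}$. Suppose that
\begin{equation}\label{small}
  1/4\le b_j\le3/4,\qquad\abs{a_j}\le\rho/16\qquad(j\in\N).
\end{equation}
Then there is an enumerable operator $G_0\leqslant I$ on $\ell^2$ which is
unitarily equivalent to the direct sum of $J$ and an identity operator, the
latter possibly on the zero space.
\end{lemma}

\begin{proof}
\textit{The guesses.}
Let $\{\omega_t\}$ be a computable increasing sequence of rationals in $(0,1)$
which converges to $\Omega$. At stage $t$, for each $j<t$, run the algorithm for
$(b_j,a_j)$ for $t$ steps on the first $kj+k_0$ bits of $\omega_t$. If it returns
a pair satisfying \eqref{small}, that pair is the current guess with index $j$.
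All other guesses are undefined. The input string takes at most $2^{kj+k_0}$
values and never returns to an earlier one. Hence the guess with index $j$
changes at most $2^{kj+k_0+1}$ times, and it is eventually correct.

At each stage, list the guesses with indices $0,1,\dots$ up to the first
undefined one. Delete consecutive repetitions from this sequence of lists, and
renumber it by $t\in\N$. Let $n_t$ be the length of the $t$-th list, so that
$n_0=0$. Let $J_t$ be the corresponding $n_t\times n_t$ matrix, extended by zero
to $\ell^2(\N)$. Let $d_t$ be the length of the longest common initial segment
of the lists $t$ and $t+1$. If $d_t=d$, then the guess with index $d$ has
changed. Therefore
\begin{equation}\label{count}
  \#\{t\mid d_t=d\}\le2^{kd+k_0+1}.
\end{equation}

\textit{The cutoffs.}
Let $Q_t$ be the diagonal matrix with entries
\[
  q_{t,j}=1-\rho^{\,d_t-j}\quad(j<d_t),\qquad q_{t,j}=0\quad(j\ge d_t).
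\]
Since $2^k\rho=1/2$, the bound \eqref{count} gives
\begin{equation}\label{summable}
  \sum_t(1-q_{t,j})<\infty\qquad\text{for each }j.
\end{equation}
Let $\Pi_t$ be the projection onto the first $n_t$ coordinates, and put
$Y_t=\Pi_t-J_t$. Diagonal dominance gives $0\leqslant Y_t\leqslant I$, and the
definition of $d_t$ gives $Q_tY_tQ_t=Q_tY_{t+1}Q_t$. We claim that
\begin{equation}\label{cut}
  B-Q_tBQ_t\geqslant0\qquad\text{for }B=J_{t+1}\text{ and for }B=Y_{t+1}.
\end{equation}
Write $s_j=1-q_{t,j}$, so that $s_j\le s_{j+1}\le s_j/\rho$. In a row
$j<n_{t+1}$ of the matrix in \eqref{cut}, the diagonal entry is
$(1-q_{t,j}^2)B_{jj}\ge s_j/4$. There are at most two other nonzero entries, and
each has modulus at most $(s_j+s_{j\pm1})\rho/16\le s_j/8$. The claim follows by
diagonal dominance.

We may therefore define $D_t=(Y_{t+1}-Q_tY_{t+1}Q_t)^{1/2}$. These form a
computable sequence of finite matrices. By \eqref{cut} again,
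\begin{equation}\label{row}
  Q_t^2+D_t^2=\Pi_{t+1}-(J_{t+1}-Q_tJ_{t+1}Q_t)\leqslant I.
\end{equation}

\textit{The increasing sequence.}
Let $\mathcal{K}=\bigoplus_{t\ge1}\C^{n_t}$, identified with $\ell^2$ by listing
its coordinates in order. Let $P_t$ be the projection onto the first $t$
summands. Let $\iota_t\colon\ell^2(\N)\to\mathcal{K}$ copy the first $n_t$
coordinates into the $t$-th summand and discard the others. Define
\[
  L_0=0,\qquad L_{t+1}=L_tQ_t+\iota_{t+1}D_t,\qquad G^{(t)}=P_t-L_tL_t^*.
\]
The two terms of $L_{t+1}$ have orthogonal ranges, so $L_t^*L_t=Y_t$ by
induction. By \eqref{row}, the map $(y,y')\mapsto Q_ty+D_ty'$ is a contraction.
Hence, for $x\in\mathcal{K}$,
\[
  \|L_{t+1}^*x\|^2=\|Q_tL_t^*x+D_t\iota_{t+1}^*x\|^2
  \le\|L_t^*x\|^2+\|(P_{t+1}-P_t)x\|^2.
\]
This says that $G^{(t)}\leqslant G^{(t+1)}$. Since $G^{(0)}=0$ and
$G^{(t)}\leqslant I$, the strong limit $G_0$ of $G^{(t)}$ is enumerable and is
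at most $I$.

\textit{The limit.}
Fix $j$. For $s<t$ we have $P_sL_te_j=\theta_{s,t}L_se_j$, where
$\theta_{s,t}=\prod_{s\le r<t}q_{r,j}$. If $s$ is large, then
$\|L_se_j\|^2=\|L_te_j\|^2=1-b_j$, and so
\[
  \|L_te_j-L_se_j\|^2=2(1-\theta_{s,t})(1-b_j).
\]
By \eqref{summable}, this tends to $0$ as $s\to\infty$, uniformly in $t>s$. Thus
the contractions $L_t$ converge strongly to an operator $L$, and $L^*L=I-J$.

If $x$ is in the range of $P_s$, then $L_t^*x=Q_{t-1}\dotsm Q_sL_s^*x$ for
$t>s$. These vectors lie in one space of finite dimension and converge weakly to
$L^*x$, so they converge in norm. It follows that $G_0=I-LL^*$.

By \eqref{small}, $I-J$ is positive and invertible. Hence $V=L(I-J)^{-1/2}$ is
an isometry with $G_0V=VJ$. On the orthogonal complement of its range, $L^*$
vanishes and $G_0$ is the identity.
\end{proof}

The second lemma makes the operator universal. We attach a spare copy of the
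eigenvector to each increment of a universal semi-POVM. A suitable combination
of all the copies is then annihilated by every modified increment.

\begin{lemma}\label{universalize}
Let $0<\gamma<\beta<1$ be rationals, let $G_0\leqslant I$ be an enumerable
operator on $\ell^2$, and put $G=\gamma I+(\beta-\gamma)G_0$. If $\lambda$ is an
eigenvalue, a ground eigenvalue, or a gapped ground eigenvalue of $G$, then it
is such an eigenvalue of $\hO_M$ for some universal semi-POVM $M$.
\end{lemma}

\begin{proof}
By a computable relabeling of the basis, identify $X$ with the direct sum of
copies of $\ell^2$ indexed by $\N$. Let $\tilde G$ and $\tilde G_0$ act as $G$
and $G_0$ on every copy. Let $\varphi$ be a unit eigenvector of $G$ for
$\lambda$, and choose a basis vector $e$ with $\alpha:=\ip{\varphi}{e}\ne0$. For
$i\ge1$, let $w_i$ be the vector $e$ in the $i$-th copy.

Let $M_0$ be as in Theorem \ref{tadaki} (i). The increments of its
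approximations are positive rational finite matrices. Taking the columns of
their square roots, we get a computable sequence of finitely supported vectors
$z_i$ with
\[
  \hO_{M_0}=\sum_{i\ge1}z_iz_i^*.
\]
Let $W,Z\colon\ell^2(\N^+)\to X$ have the columns $w_i$ and $z_i$ respectively.
Then $W$ is an isometry and $\|Z\|\le1$. Choose positive rationals
$\tau<\abs{\alpha}$ and $\kappa\le\min\{\gamma,(1-\beta)/4\}$, and define
\[
  N=W+\tau Z,\qquad A=\tilde G+\kappa NN^*.
\]
Since $\|N\|\le2$, we have $0\leqslant A\leqslant I$.

Put $c=\kappa\tau^2/2$. Expanding the products, we find that
\[
  A-c\,\hO_{M_0}=(\beta-\gamma)\tilde G_0+(\gamma I-\kappa WW^*)
  +2\kappa\sum_{i\ge1}\Bigl(w_i+\frac\tau2z_i\Bigr)
  \Bigl(w_i+\frac\tau2z_i\Bigr)^*.
\]
The middle term is a computable diagonal matrix with nonnegative entries. So all
three terms are enumerable, and $A-c\,\hO_{M_0}=\sum_sR(s)$ for a computable
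sequence of positive finite matrices $R(s)$. By Theorem \ref{tadaki} (ii), $R$
is a lower-computable semi-POVM.

Define $M(s)=cM_0(s)+R(s)$. Then $\sum_sM(s)=A\leqslant I$. If $f_0$ and $f_1$
witness the lower-computability of $M_0$ and $R$, then
$cf_0(n+1,s)+f_1(n+1,s)$ witnesses that of $M$. Since $M(s)\geqslant cM_0(s)$,
the semi-POVM $M$ is universal, and $\hO_M=A$.

It remains to examine the spectrum. Define the isometry
$S\colon\ell^2(\N)\to X$ by $Sy=(y_i\varphi)_{i\in\N}$. Then
$\tilde GS=\lambda S$. Writing $y=(y_0,y')$ with $y'\in\ell^2(\N^+)$, we have
\begin{equation}\label{NS}
  N^*Sy=\alpha y'+\tau Z^*Sy.
\end{equation}
The map $y'\mapsto-(\tau/\alpha)Z^*S(1,y')$ is a strict contraction. Its fixed
point gives a nonzero $y$ with $N^*Sy=0$. Then $ASy=\lambda Sy$, so $\lambda$ is
an eigenvalue of $A$. If $G\geqslant\lambda I$, then also
$A\geqslant\lambda I$.

Finally, suppose that $\lambda$ is a gapped ground eigenvalue of $G$, so that
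$G-\lambda I\geqslant g(I-\varphi\varphi^*)$ for some $g>0$. Consider the vectors
$x=Sy+x'$ with $y_0=0$ and $x'$ orthogonal to the range of $S$. They form a
closed subspace of codimension one. For them,
\[
  \ip{(A-\lambda I)x}{x}\ge g\|x'\|^2+\kappa\|N^*x\|^2,
\]
while \eqref{NS} gives $(\abs{\alpha}-\tau)\|y\|\le\|N^*x\|+2\|x'\|$. Hence
$\ip{(A-\lambda I)x}{x}\ge g'\|x\|^2$ on this subspace, for some $g'>0$. Thus
$\lambda$ is gapped for $A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sufficient}]
Choose rationals $0<\gamma<\beta<1$ such that $\lambda$ lies in the middle third
of $[\gamma,\beta]$. Let $k$ be given by Proposition \ref{jacobi}. For a
sufficiently small $\delta$, that proposition yields a matrix $J$ such that
$(J-\gamma I)/(\beta-\gamma)$ is $k$-readable and satisfies \eqref{small}. Let
$G_0$ be obtained from the latter matrix by Lemma \ref{realize}. Then
$G=\gamma I+(\beta-\gamma)G_0$ is unitarily equivalent to $J\oplus\beta I$. Since
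$\lambda<\beta$, it is an eigenvalue of $G$ of the required kind. Now apply
Lemma \ref{universalize}.
\end{proof}

\section{The optimal use bounds}\label{sec-proofs}

\begin{proof}[Proof of Theorem \ref{thm-isolated}]
Proposition \ref{necessary-isolated} shows that (i) implies (ii), and
Proposition \ref{sufficient} shows that (ii) implies (iii). By definition, (iii)
implies (i).
\end{proof}

For the ``only if'' parts of Theorem \ref{thm-main}, we place selected bits of
$\Omega$ in the expansion of a real. Approximating that real from too few bits
would then amount to predicting $\Omega$.

\begin{proof}[Proof of Theorem \ref{thm-main} (i)]
The ``if'' part is contained in Proposition \ref{sufficient}. Assume that
$\sum_nu(n)^p2^{-n}=\infty$. Put $m_0=0$ and $m_i=u(2i)$ for $i\ge1$, and define
\[
  \lambda=\frac12+\sum_{i\ge1}\Omega(m_i)\,4^{-i}.
\]
The string $\pre{u(n)}$ determines the terms with $i\le\lfloor n/2\rfloor$, and
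the other terms sum to less than $2^{-n}$. So $\lambda\in\cR(u)$.

By the monotonicity of $u$, the series $\sum_im_i^p4^{-i}$ diverges. Summation
by parts shows that the weights $w_i=(m_i^p-m_{i-1}^p)4^{-i}$ also have an
infinite sum.

Suppose that $\lambda\in\cE_p$, and take $\psi$ and $\varepsilon_m$ from
Proposition \ref{necessary}. The string $\pre{(m_i-1)}$ determines
$\lambda_i=\frac12+\sum_{j<i}\Omega(m_j)4^{-j}$, and
\[
  \Omega(m_i)\le4^i(\lambda-\lambda_i)\le\Omega(m_i)+1/3.
\]
Guess that $\Omega(m_i)=1$ exactly when
$4^i(\psi(\pre{(m_i-1)})-\lambda_i)>2/3$. This guess can be wrong only if
$4^{-i}\le3\varepsilon_{m_i-1}$. In that case
\[
  w_i\le3(m_i^p-m_{i-1}^p)\,\varepsilon_{m_i-1}
  \le3p\sum_{m_{i-1}\le m<m_i}(m+1)^{p-1}\varepsilon_m.
\]
So the wrong guesses have finite total weight, contrary to Lemma \ref{guess}.
Hence $\lambda\notin\cE_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main} (ii)]
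Assume that $\inf_nu(n)^p2^{-n}>0$, and let $\lambda\in\cE_p$. The sequence in
Proposition \ref{necessary} is nonincreasing and satisfies
$\sum_m(m+1)^{p-1}\varepsilon_m<\infty$, so $m^p\varepsilon_m\to0$. Hence
$\varepsilon_{u(n)}\le2^{-n}$ for all large $n$. The finitely many remaining
approximations can be built into the algorithm. Thus $\lambda\in\cR(u)$.

Conversely, assume that the infimum is $0$. By searching, we obtain a computable
sequence $\{n_i\}_{i\ge1}$ with $n_1\ge5$, $n_{i+1}\ge n_i+3$ and
$u(n_i)^p\le2^{n_i-i}$. Put $m_i=u(n_i)+1$ and
\[
  \lambda=\frac12+\sum_{i\ge1}\Omega(m_i)\,2^{2-n_i}\in(0,1).
\]
The function $u'(n)=n+\max(\{0\}\cup\{m_i\mid n_i\le n+3\})$ is a use bound. The
terms with $n_i\ge n+4$ sum to less than $2^{-n}$, so $\lambda\in\cR(u')$.
Moreover,
\[
  \sum_nu'(n)^p2^{-n}\le C+C\sum_im_i^p\,2^{-n_i}<\infty.
\]
By part (i), $\lambda\in\cE_p$.

Suppose that $\lambda\in\cR(u)$. From $\pre{(m_i-1)}=\pre{u(n_i)}$ we can compute
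the terms of the series before the $i$-th, as well as $\lambda$ to within
$2^{-n_i}$. After subtracting $1/2$ and those terms and multiplying by
$2^{n_i-2}$, we know a number in $[\Omega(m_i),\Omega(m_i)+1/7]$ to within
$1/4$. This determines $\Omega(m_i)$ for every $i$, contrary to Lemma
\ref{guess}. Hence $\lambda\notin\cR(u)$.
\end{proof}

The following consequence shows that none of the three properties of $\Omega$
listed at the beginning of this paper is shared by all eigenvalues.

\begin{corollary}\label{examples}
Each of the following reals is the least halting probability, over all states,
of some universal semi-POVM. The minimum is attained in a state which is unique
up to a phase.
\begin{enumerate}
\item Any computable real in $(0,1)$.
\item The real $0.\Omega(2)\Omega(4)\Omega(6)\dots$, which is random, does not
compute the halting problem, and is not a difference of two left-computable
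reals.
\end{enumerate}
\end{corollary}

\begin{proof}
These reals belong to $\cR(u)$ for $u(n)=2n$, so Theorem \ref{thm-isolated}
applies. By van Lambalgen's theorem \cite[Chapter 6]{DH10}, the real in (ii) is
random and the odd-numbered bits of $\Omega$ are random relative to it. Hence it
does not compute $\Omega$, nor the halting problem. Rettinger and Zheng
\cite{RZ05} showed that if a difference of left-computable reals is random, then
it or its negative is left-computable. Such a real computes the halting problem
\cite[Chapter 9]{DH10}, which gives the last assertion.
\end{proof}

\section{Discussion}\label{sec-discussion}

Tadaki's theorem on $\ip{\hO_Mx}{x}$ cannot be extended from computable states
to all states, even to a unique ground state protected by a spectral gap. What
the eigenvalues retain is a quantitative dependence on $\Omega$. The critical
number of bits for precision $2^{-n}$ has order $n$ for isolated eigenvalues,
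$2^{n/2}$ for ground eigenvalues, and $2^n$ for arbitrary eigenvalues.

These three classes of reals are distinct. The isolated eigenvalues in $(0,1)$
lie in $\cE_2$ by Theorem \ref{thm-isolated}. They also lie in $\cR(u)$ for
$u(n)=n^2$, which $\cE_2$ does not. The use bound $n+2^{\lceil n/2\rceil}$
separates $\cE_2$ from $\cE_1$. The use bound $2^n$ separates $\cE_1$ from the
class of all reals in $(0,1)$ computable from the halting problem.

Two questions are left open. First, Theorem \ref{thm-isolated} characterizes the
isolated eigenvalues individually, whereas Theorem \ref{thm-main} determines
exactly how $\cE_1$ and $\cE_2$ compare with each class $\cR(u)$. We have not
found an individual characterization of their members. The error bounds in
Proposition \ref{necessary} need not be computable, while the construction in
Section \ref{sec-jacobi} uses computable ones. Second, our constructions
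prescribe one eigenvalue at a time. We do not know whether $\hO_M$ can have an
orthonormal basis of eigenvectors, or whether its spectrum must contain an
interval.

\end{document}
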